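# Approximately Optimal Decision Making Under Strategic Behavior in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker who publishes her policy gives people a reason to change their features, and her utility depends on how they respond. Maximizing this utility is known to be NP-hard, and the available algorithms are heuristics that enumerate a discretized feature space. We show that the problem can be approximated when features are real valued, and we nearly determine how well. Suppose first that costs are Euclidean or quadratic and that the outcome has diminishing returns in a linear score. Then one minimum cut gives a deterministic policy within a factor $10+\varepsilon$ of the best stochastic policy, in any dimension and for any population. More generally, let each individual have her own smooth, strongly convex cost, and let the score be smooth and concave. We then obtain an $O(\log\kappa)$-approximation, where $\kappa$ is a condition number that depends neither on the dimension nor on the size of the population. This ratio is optimal up to a factor $O((\log\log\kappa)^3)$ unless NP $\subseteq$ BPP. Finally, for any fixed number of features and any Lipschitz outcome model, we find a policy within an additive $\varepsilon$ of the optimum in near-linear time. In unbounded dimension, this is NP-hard even for Euclidean costs.

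## 1 Introduction

Lenders, insurers and employers are often expected to disclose the rules by which they decide. Applicants then adapt to those rules, and some of what they do is real improvement. A borrower who pays down her debt in order to qualify becomes a safer borrower. A good policy should therefore draw effort from those who can supply it, without shutting out those who can only just become profitable.

Tsirtsis et al. [21] formalized this task as a Stackelberg game. They proved that it is NP-hard and that optimal policies may have to be stochastic. They also designed heuristics for a small number of discrete features. Among the directions they left open are approximation guarantees and real-valued features.

Neighboring work does not settle these questions. Strategic classification [14, 9] aims at accuracy in the presence of gaming, and even its local optima can be hard to find [6]. Work on incentivizing improvement asks which effort profiles can be induced [16, 5], counts true and false positives [2], or concentrates on linear rules [13, 19]. The closest positive result is due to Haghtalab et al. [13]. They approximate the best *linear threshold* mechanism for a welfare objective, under a smoothness assumption on the population. For the utility of [21], the single-price argument from pricing [12] shows that threshold rules lose at most a factor logarithmic in the range of attainable profits. We know of no earlier guarantee for multidimensional features that holds against all policies and does not degrade with the population.

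The obstacle is that an easy option, offered to a weak applicant, also tempts strong applicants who would otherwise have worked harder. With arbitrary costs, these temptations can encode an arbitrary graph. Our main observation is that, with curved costs, temptation is approximately transitive. Choosing compatible offers is then a maximum-weight antichain problem, which is tractable. Our contributions are the following.

I. We show that the problem has no polynomial time approximation scheme, even for Euclidean costs and a linear outcome. For condition number $\kappa$, it is hard to approximate within $\Omega(\log\kappa/(\log\log\kappa)^3)$ (Theorems 1 and 2).

II. For Euclidean or quadratic costs and a linear score, we give a $(10+\varepsilon)$-approximation in any dimension (Algorithm 1). Policies that look only at the predicted outcome achieve no constant factor.

III. For heterogeneous convex costs and a concave score, we give an $O(\log\kappa)$-approximation in any dimension (Algorithm 2). With a linear score, the same algorithm achieves a constant factor for every $\ell_p$ cost with $1<p<\infty$.

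IV. For a fixed number of features, the regime considered in [21], we give an additive approximation scheme that needs no concavity of the outcome (Theorem 9).

## 2 Policies, outcomes, and costs

An individual has features $x\in\mathbb R^d$ and a label $y\in\{0,1\}$. A policy $\pi:\mathbb R^d\to[0,1]$ gives the probability of a positive decision. As in [21], accepting an individual with features $x$ is worth
$$v(x)=P(y=1\mid x)-\gamma$$
to the decision maker, where $\gamma\in(0,1)$, and it is worth $1$ to the individual.

The population consists of $n$ types. Type $i$ has mass $P_i$, starts at $x_i$, and pays $c_i(x)$ to move to $x$. Throughout, $c_i=f_i^{q_i}$, where $0<q_i\le1$ and $f_i\ge 0$ is a convex function that vanishes only at $x_i$. This includes all norms and their squares. We write $\|\cdot\|$ for the Euclidean norm.

**Outcome models.** Except in Section 6, we assume that $v(x)=g(s(x))$. Here the *score* $s$ is concave, and $g$ is nondecreasing, concave on $[0,\infty)$, and satisfies $g(0)=0$. Thus score zero is the break-even level, and
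$$g(\theta t)\ge\theta g(t)\qquad\text{for }t\ge0,\ \theta\in[0,1].\tag{1}$$
Clipped linear models have this form. So do logistic models of any steepness when $\gamma\ge1/2$. For comparison, the credit experiment in [21] uses logistic regression with $\gamma=0.85$.

The *reach* of type $i$ is the best score she can afford:
$$r_i=\max\{s(x):c_i(x)\le1\}.$$

**Condition number.** For $\kappa\ge1$, an instance is *$\kappa$-conditioned* if the following hold after a linear change of coordinates and a rescaling of the score:

- each $f_i$ is $1$-strongly convex and has a $\kappa$-Lipschitz gradient, and $q_i\ge1/2$;
- $\nabla s$ is $\kappa$-Lipschitz, $\|\nabla s\|\le1$ everywhere, and $\|\nabla s\|\ge1/\kappa$ wherever $s\le1/\kappa$.

Nothing is assumed about the masses or the initial features.

**Remarks on the model.** Following [21], we assume that costs are known and that $P(y\mid x)$ does not change when individuals respond. Running times count arithmetic operations on reals, including square roots, and evaluations of $c_i$, $v$ and $g$. In Section 5 they also count calls to a convex solver that returns $r_i$, or the cheapest point at which a type attains a given score.

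## 3 Problem Formulation

The decision maker publishes $\pi$, and each type moves to a point $z_i\in\arg\max_x\,\pi(x)-c_i(x)$. We consider every policy for which these maxima exist. The resulting utility is
$$u(\pi)=\sum_iP_i\,\pi(z_i)\,v(z_i).$$
Let OPT be its supremum over all policies and all ways of breaking ties. The guarantees for our own policies hold however ties are broken.

Comparing $z_i$ with $x_i$, and then with $z_j$, gives
$$c_i(z_i)\le\pi(z_i)\le1,\qquad\quad c_i(z_i)\le c_i(z_j)+1-c_j(z_j).\tag{2}$$
In particular, $s(z_i)\le r_i$.

Two theorems limit what an algorithm can achieve (proven in Appendices A.1 and A.2).

**Theorem 1.** *There is $\varepsilon_0>0$ such that estimating* OPT *within an additive $\varepsilon_0$, and hence within a factor $1+\varepsilon_0$, is NP-hard. This holds even if the cost is the Euclidean distance, or its square, and $v$ is a single feature clipped to $[-1/2,1/2]$.*

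**Theorem 2.** *There is $C>0$ such that the following holds for every sufficiently large constant $\kappa$. Unless NP $\subseteq$ BPP, no polynomial time algorithm estimates* OPT *on $\kappa$-conditioned instances within a factor $C\log\kappa/(\log\log\kappa)^3$, even if the score is linear.*

It is natural to try policies that depend only on the score, but they can be far from optimal. Take $d=2$, the Euclidean distance as the cost, and the clipped second feature as $v$. For $i=1,\dots,n$, let $x_i=(3i,\,2^{-i}-1)$ and $P_i=2^i/Z$, where $Z$ normalizes the masses. Accepting just the points $(3i,2^{-i})$ shows that $\mathrm{OPT}\ge n/Z$.

Now take any policy, possibly stochastic, that depends only on the score. Let $j$ be the largest index that ends at a positive score. Every type can imitate $j$ by moving vertically, so the comparison in (2) shows that nobody ends above $2^{-j}$. The utility is then at most $2/Z$.

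Threshold rules are nevertheless adequate for types of large reach. For $\tau>0$, let $\pi_\tau$ accept $x$ if and only if $s(x)\ge\tau$. By convexity, a type with $r_i>\tau$ can be accepted at a cost below $1$. If she is accepted at $x_i$, she stays there. Hence
$$u(\pi_\tau)\ \ge\ V_\tau:=\sum_{i:\,r_i>\tau}P_i\,g\big(\max\{\tau,s(x_i)\}\big).\tag{3}$$
The difficulty lies with the *marginal* types, whose reach is positive but small. Their reaches may span arbitrarily many scales, and they may account for all of OPT.

## 4 Euclidean Costs

In this section, the score is affine and nonconstant, and $c_i(x)=\|A(x-x_i)\|^{2q}$ with $A$ invertible and $q\in\{1/2,1\}$. After a change of coordinates, $A$ is the identity and $x=(w,t)$, where $t$ is the score. Then $x_i=(w_i,r_i-1)$.

Call $i$ marginal if $0<r_i\le1/3$. For marginal types, put $b_i=\sqrt{2r_i}$ and $\delta_{ij}=\|w_i-w_j\|$.

**A relaxation.** If type $j$ is served, a nearby type cannot be held to a much higher standard. We capture this by the following problem over marginal types:
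$$W=\max_{\phi\ge0}\ \sum_{i:\,\phi_i\le b_i}P_i\,g(\phi_i^2/2)\quad\text{subject to}\quad\phi_i\le\phi_j+\delta_{ij}\ \text{ for all }i,j.\tag{4}$$
It bounds every stochastic policy (proven in Appendix A.3).

**Proposition 3.** *Under any policy, the marginal types contribute at most $3W/2$ to the utility.*

Conversely, a solution of (4) yields a cutoff on the score that varies gradually with the other features (proven in Appendix A.4).

**Proposition 4.** *Let $\phi$ solve (4), let $\phi(w)=\min_i(\phi_i+\|w-w_i\|)$, and let $\lambda\in(0,1)$. The policy that accepts $(w,t)$ if and only if $t\ge\lambda\phi(w)^2/2$ has utility at least $\lambda W/4$.*

**Minimum cut algorithm.** Problem (4) is not concave. However, it is a pricing problem with bounded price differences, of the kind studied by Alon, Mansour and Tennenholtz [4], and it can be solved exactly.

Given a feasible $\phi$, let $J=\{j:\phi_j\le b_j\}$, which we may assume is nonempty. Replacing each $\phi_i$ by $\min_{j\in J}(b_j+\delta_{ij})$ preserves feasibility, lowers no coordinate, and keeps $\phi_j\le b_j$ on $J$. So we may restrict $\phi_i$ to the finite set $C_i=\{b_j+\delta_{ij}: j\text{ marginal}\}$.

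Create a node for each statement "$\phi_i\ge\beta$" with $\beta\in C_i$, and force the weakest statement about each $i$ to hold. The constraints are implications between nodes. The objective is a sum of increments over the true nodes. This is a maximum-weight closure problem, which one minimum cut solves [17].

> **Algorithm 1 (VariableThreshold).** *Input:* an instance and $\varepsilon\in(0,1)$.
> 1. Solve (4) by a minimum cut on $O(n^2)$ nodes.
> 2. If $(1-\varepsilon)W/4> V_{1/3}$, return the policy of Proposition 4 with $\lambda=1-\varepsilon$.
> 3. Otherwise, return $\pi_{1/3}$.

Since $\max\{1/3,r_i-1\}\ge r_i/4$, Eq. 1 shows that the types with $r_i>1/3$ contribute at most $4V_{1/3}$ under any policy. Hence $\mathrm{OPT}\le6(W/4)+4V_{1/3}$, which proves the following.

**Theorem 5.** *Algorithm 1 runs in time polynomial in $n$ and $d$. It returns a deterministic policy with utility at least $(1-\varepsilon)\,\mathrm{OPT}/10$.*

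In particular, randomization can help by at most a factor of ten in this setting.

## 5 General Convex Costs

When each type has her own cost and the score is curved, there is no common metric on which to base (4). We first isolate the geometric property that survives, and then build an algorithm on it.

**Regular instances.** Fix $\rho>0$ and call $i$ marginal if $0<r_i\le\rho$. For $0\le t\le r_i$, let $x_i(t)$ minimize $f_i$ on $\{s\ge t\}$. This point is a cheapest recourse, or counterfactual explanation [20], for score $t$. Define the excess costs
$$E_i(x)=f_i(x)-f_i(x_i(0)),\qquad M_i(t)=E_i(x_i(t)).$$
Because $f_i$ is convex and $s$ is concave, $M_i$ is convex and continuous, with $M_i(0)=0$.

For $\Delta\ge1$, an instance is *$\Delta$-regular* if all $q_i\ge1/\Delta$ and, for some $\rho$:

- **(R1)** $r_i\le s(x_i)+\Delta\rho$ for every type.
- **(R2)** For marginal $i$, we have $f_i(x_i(r_i))=1$, and $t/\Delta\le M_i(t)\le\Delta t$ on $[0,r_i]$.
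- **(R3)** For marginal $i,j$ and all points $x,x'$ of nonnegative score,
$$E_i(x')\le2E_i(x)+\Delta\big(E_j(x)+E_j(x')\big).$$

Condition (R3) says that, if one of the points that are very cheap for $j$ is cheap for $i$, then all of them are. It is analogous to the engulfing property of sections of convex functions [10]. It holds with constants that do not depend on the dimension (proven in Appendix A.5).

**Proposition 6.** *(i) Every $\kappa$-conditioned instance is $14\kappa^3$-regular, with $\rho=1/(9\kappa^3)$.*

*(ii) Let $1<p<\infty$. Suppose that the score is affine and nonconstant, and that $c_i(x)$ is $\|x-x_i\|_p$ or its $p$-th power. Then, after rescaling the score, the instance is $\Delta_p$-regular with $\rho=1/2$, where $\Delta_p$ depends only on $p$.*

**An antichain algorithm.** Let $r_{\min}$ be the smallest positive reach. An *offer* is a pair $(i,t)$, where $i$ is marginal and $t$ is a power of two with $r_{\min}/8<t\le r_i/4$. Its weight is $P_i\,g(t)$. Making the offer means accepting the point $x_i(t)$. We draw an arc when a lower offer would tempt the recipient of a higher one:
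$$(j,t')\to(i,t)\quad\text{if}\quad t'<t\ \text{ and }\ c_i(x_j(t'))\le c_i(x_i(t)).\tag{5}$$

We would like a heavy set of offers with no arc between any two. We ask instead for an *antichain*, meaning a set with no directed path between any two. A heaviest antichain can be found in polynomial time [18, Chapter 14]. Regularity ensures that this stronger requirement loses little once the scores are well separated.

> **Algorithm 2 (Antichain).** *Input:* a $\Delta$-regular instance and its $\rho$.
> 1. For $k=0,\dots,\lceil\log_2\Delta\rceil$, record the policy $\pi_\tau$ with $\tau=2^k\rho$, and give it the value $V_\tau$.
> 2. Let $L=\lceil\log_2(9\Delta^3)\rceil$. Split the offers $(i,t)$ into $L$ classes according to $\log_2t \bmod L$.
> 3. In each class, find a heaviest antichain for the arcs (5) within that class. Record the policy that accepts exactly its points $x_i(t)$, and give it the weight of the antichain as its value.
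> 4. Return the recorded policy of largest value.

**Guarantees of the antichain algorithm.** The following is our main result (proven in Appendix A.6).

**Theorem 7.** *On a $\Delta$-regular instance, Algorithm 2 returns a deterministic policy with utility at least*
$$\frac{\mathrm{OPT}}{26\log_2\Delta+38}.$$
*Its running time is polynomial in $n$, $d$, $\log\Delta$ and $\log(1+\rho/r_{\min})$.*

For $\kappa\ge2$, Proposition 6 makes this an $O(\log\kappa)$-approximation on $\kappa$-conditioned instances. The recorded value estimates OPT within the same factor, so Theorem 2 shows that the ratio is optimal up to a factor $O((\log\log\kappa)^3)$.

## 6 Few Features

In fixed dimension, we can drop the assumption $v=g(s)$ and come arbitrarily close to the optimum. In this section we assume only that, for some $\kappa\ge1$,

- $q_i\ge1/2$ and $c_i(x)\ge\min\{\|x-x_i\|^2,2\}$ for every $i$;
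- $v$ and all the truncated costs $\min\{c_i,2\}$ are $\kappa$-Lipschitz.

After rescaling the features, this covers every norm cost, including $\ell_1$ and $\ell_\infty$, together with any Lipschitz predictive model.

A policy cannot simply be rounded, because a tiny perturbation can send an individual to a much worse outcome. In mechanism design, one repairs this by discounting the more profitable options [7]. Here the corresponding step would be to raise acceptance probabilities, which may already equal one. With real-valued features, we can instead move each option toward the individual it is meant for. This may attract others, so the size of the move must grow geometrically with the profit of the option.

For $0<\varepsilon\le1/2$, let
$$\beta=\frac{\varepsilon^2}{16\kappa^2},\qquad K=\lfloor1/\varepsilon\rfloor,\qquad\theta_k=\beta\Big(\frac{\beta}{13\kappa}\Big)^{K-k}\quad(0\le k\le K).$$
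A *grid policy* is supported on finitely many points of $(\theta_0/\sqrt d)\,\mathbb Z^d$ at which $v\ge0$. Its probabilities are multiples of $1/\lceil1/\theta_0\rceil$. The next two results are proven in Appendices A.7 and A.8.

**Proposition 8.** *For every policy and choice of best responses, there is a grid policy under which the payoff $\pi(z_i)v(z_i)$ from each type drops by at most $2\varepsilon$, however ties are broken.*

**Theorem 9.** *A policy with utility at least $\mathrm{OPT}-3\varepsilon$ can be found in time $n\log(2n)\cdot\exp\big((d\kappa/\varepsilon)^{O(d/\varepsilon)}\big)$.*

By Theorem 1, the dependence on $d$ cannot be made polynomial unless P = NP.

## 7 Conclusions

We have shown that utility maximization under strategic behavior can be approximated when features are real valued and costs are convex. With few features, it has an additive approximation scheme. With arbitrarily many, the best ratio achievable in polynomial time is a constant for Euclidean costs, and it is logarithmic in the condition number in general, up to lower-order factors.

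Several questions remain. Our results are worst-case guarantees, and we have not tested the algorithms on data. The factor $10$ is far from the hardness constant of Theorem 1, and the scheme of Theorem 9 is doubly exponential in $d/\varepsilon$. We do not know whether $\ell_1$ and $\ell_\infty$ costs admit a constant factor in unbounded dimension. Finally, it would be valuable to allow features that can be gamed without changing the outcome.

## A Proofs

### A.1 Proof of Theorem 1

For some $\varepsilon_1>0$, it is NP-hard to estimate the independence number $\alpha$ of a cubic graph on $N$ vertices within $\varepsilon_1N$ [3]. Fix a small constant $\delta\ll\varepsilon_1$, and a constant $\eta\ll\delta^2$ that is the square of a rational.

**The instance.** Give each vertex $\nu$ the position $w_\nu=\sqrt2\,\mathbf e_\nu\in\mathbb R^N$. Give each edge $e$ the midpoint $w_e$ of its endpoints. Then $\|w_e-w_\nu\|$ is $1$ if $\nu\in e$ and $\sqrt3$ otherwise. Distinct midpoints are at distance at least $1$. The types are as follows.

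| Type | Position $w_i$ | Parameter $r_i$ | Unnormalized mass |
|---|---|---|---|
| low type of $\nu$ | $w_\nu$ | $\delta$ | $29/(18\delta)$ |
| type of edge $e$ | $w_e$ | $1/2$ | $2$ |
| high type of $\nu$ | $w_\nu$ | $2$ | $1$ |

In this proof, $[w,t]$ denotes the feature vector $(\sqrt{2\eta}\,w,\eta t)$, and $v$ is the clipped last feature. Type $i$ starts at $(\sqrt{2\eta}\,w_i,\eta r_i-1)$. We measure utility in units of $\eta$, using the unnormalized masses. For bounded $w$ and $t$,
$$c_i([w,t])=1+2q\eta\,\big(t+\|w-w_i\|^2-r_i\big)+O(\eta^2),$$
where $q=1/2$ for the distance and $q=1$ for its square. Call $t+\|w-w_i\|^2$ the *price* of $[w,t]$ to $i$.

**Upper bound.** Write $z_j=[w_j+h_j,t_j]$, and call $j$ served if $t_j>0$. For served $j$ and any $i$, Eq. 2 gives
$$t_j\le r_j-\|h_j\|^2+O(\eta),\qquad \max\{t_i,0\}\le r_j-\|h_j\|^2+\|w_j+h_j-w_i\|^2+O(\eta).$$

Let $S$ be the set of vertices whose low type is not served. For $\nu\notin S$, the low and high types together contribute at most $29/18+O(\delta)$.

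For $\nu\in S$, average the second inequality over the three incident edges, using the bound $t_i\le2$ for an unserved edge. The high type contributes at most
$$\tfrac32+\tfrac13\sum_{e\ni\nu}\xi_{e\nu}+O(\eta),$$
where $\xi_{e\nu}=2\langle h_e,w_e-w_\nu\rangle$ if $e$ is served, and $\xi_{e\nu}=1/2$ otherwise.

Charge each term $\xi_{e\nu}/3$ to $e$, along with the contribution of the edge type itself. Up to $O(\eta)$, the charges are as follows.

- An unserved edge is charged at most $1/3$.
- A served edge with zero or two endpoints in $S$ is charged at most $1$. In the latter case, the two terms cancel.
- A served edge with one endpoint in $S$ is charged at most $1-2\|h_e\|^2+\frac23\|h_e\|\le1+\frac1{18}$.

If $S$ spans $e(S)$ edges, then $3|S|-2e(S)$ edges have exactly one endpoint in $S$. Also $|S|-e(S)\le\alpha$. Up to $O(\delta N)$, the utility is therefore at most
$$\tfrac{29}{18}(N-|S|)+\tfrac32|S|+\tfrac32N+\frac{3|S|-2e(S)}{18}\ \le\ \frac{28N}{9}+\frac{\alpha}{18}.$$

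**Lower bound.** Let $S$ be a maximum independent set. Accept exactly the following points:

- $[w_\nu,\ \delta-\delta^2]$ for each $\nu\notin S$;
- $[w_\nu,\ \frac{11}6-2\delta]$ for each $\nu\in S$;
- $[w_e+\frac16(w_e-w_\nu),\ \frac{17}{36}-\delta]$ for each edge with an endpoint $\nu\in S$;
- $[w_e,\ \frac12-\delta]$ for every other edge.

A low type outside $S$ has price $\delta-\delta^2$ at her own point, and an edge type has price $\frac12-\delta$ at hers. For these types, every other accepted point has price at least $1$. A high type in $S$ has price $\frac{11}6-2\delta$ at her own point, $\frac{11}6-\delta$ at the points of incident edges, and more than $2$ at the other accepted points.

Since $\eta\ll\delta^2$, each of these types takes her own point. The utility is at least $28N/9+\alpha/18-O(\delta N)$.

The total mass is $\Theta(N/\delta)$. So an estimate of OPT within a small enough additive constant determines $\alpha$ within $\varepsilon_1N$. ∎

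### A.2 Proof of Theorem 2

Bhangale and Khot [8] proved that, for every large constant $k$, approximating the independence number $\alpha$ of a graph of maximum degree $k$ within a factor $\Omega(k/\log^2k)$ is NP-hard under randomized reductions. Take such a graph on $N$ vertices. We borrow the use of geometrically scaled copies from reductions for pricing [11]. The additional task here is to realize the conflicts with convex costs, although the policy may use any point of the space.

**The instance.** The types are the pairs $i=(\nu,\ell)$ of a vertex and a level $\ell\in\{1,\dots,k\}$. Let $R_\ell=(5k)^{\ell-k-2}$ and $\mu=R_1/k^2$. Type $i$ has mass $1/(ZR_\ell)$, where $Z$ normalizes the masses. Let $N_i$ consist of $i$ and all $(\nu',\ell')$ with $\nu'$ adjacent to $\nu$ and $\ell'<\ell$. Then $|N_i|\le k^2$.

Features are pairs $(w,t)\in\mathbb R^{Nk}\times\mathbb R$, with one coordinate $w^j$ for each type $j$. The value $v$ is $t$ clipped to $[-1/2,1/2]$. Writing $w_-$ for the negative part of $w$, set
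$$c_i(w,t)=(1-R_\ell+t)^2+\|w_-\|^2+\mu\|w-\mathbf e_i\|^2+2R_\ell\Big(1-\sum_{j\in N_i}w^j\Big)_+^2+\Big(\frac{kt}{R_\ell}-1-w^i\Big)_+^2 .$$
This cost vanishes at $x_i=(\mathbf e_i,R_\ell-1)$. It is $2\mu$-strongly convex, and its gradient is $k^{O(k)}$-Lipschitz. After rescaling, the instance is $k^{O(k)}$-conditioned.

**Lower bound.** Fix a maximum independent set. Accept $(\frac k2\mathbf e_i,R_\ell/2)$ for every $i=(\nu,\ell)$ with $\nu$ in this set. Such a type pays at most $(1-R_\ell/2)^2+R_1/4<1$ for her own point. An accepted point of a lower level costs her at least $(1-R_\ell)^2+2R_\ell>1$. She therefore ends at $t\ge R_\ell/2$, and $Z\cdot\mathrm{OPT}\ge k\alpha/2$.

**Upper bound.** Fix any policy. Every type $i=(\nu,\ell)$ ends at $t_i\le R_\ell$. Call her *rich* if $t_i\ge3R_\ell/k$.

Suppose that $i$ is rich, and let $h=(\nu',\ell')$ with $\nu'$ adjacent to $\nu$ and $\ell'>\ell$. We show that $h$ is not rich. Write $R=R_\ell$ and $R'=R_{\ell'}\ge5kR$.

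At $z_i=(w,t_i)$, the first term of $c_i$ is at least $1-2R$. So the other four terms sum to at most $2R$. As $k\sqrt{2R}<1/2$, we obtain
$$w^i\ge\tfrac32,\qquad\sum_{j\in N_h}w^j\ge\tfrac32-k\|w_-\|\ge1,\qquad\frac{kt_i}{R'}-1-w^h<0 .$$
Thus the last two terms of $c_h(z_i)$ vanish. Since $\|w-\mathbf e_h\|^2\le2\|w-\mathbf e_i\|^2+4$,
$$c_h(z_i)\le(1-R'+R)^2+4R+4\mu\le(1-R')^2+10R .$$
Eq. 2 now gives $c_h(z_h)\le(1-R')^2+12R$. If $h$ were rich, her cost would be at least $(1-R')^2+3R'/k\ge(1-R')^2+15R$. So $h$ is not rich.

It follows that the vertices that are rich at two or more levels form an independent set. Hence at most $k\alpha+N$ types are rich. Each rich type contributes at most $1/Z$, and every other type at most $3/(kZ)$. Since $N\le(k+1)\alpha$,
$$k\alpha/2\ \le\ Z\cdot\mathrm{OPT}\ \le\ k\alpha+4N\ \le\ 9k\alpha .$$
Thus OPT is hard to estimate within $\Omega(k/\log^2k)$. Taking $k=\Theta(\log\kappa/\log\log\kappa)$ completes the proof. ∎

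### A.3 Proof of Proposition 3

Write $z_j=(w_j+h_j,t_j)$ and $D_j=1-r_j$. Let $J$ be the set of marginal types with $t_j>0$. The other marginal types contribute at most zero, so we may assume that $J$ is nonempty.

For $j\in J$, we have $(D_j+t_j)^2+\|h_j\|^2\le1$. Hence $\|h_j\|^2\le1-D_j^2\le b_j^2$. We claim that
$$2D_it_i\le(b_j+\delta_{ij})^2\qquad\text{for all }i,j\in J.\tag{6}$$

Suppose first that $q=1/2$. Then
$$c_i(z_i)\ge D_i+t_i,\qquad c_i(z_j)\le D_i+t_j+\frac{(\delta_{ij}+\|h_j\|)^2}{2D_i},\qquad c_j(z_j)\ge D_j+t_j+\frac{\|h_j\|^2}2 ,$$
where the last inequality uses $c_j(z_j)\le1$. Substituting in (2), and using $D_i\le1$ and $\|h_j\|\le b_j$, gives
$$2D_it_i\le(\delta_{ij}+\|h_j\|)^2+b_j^2-\|h_j\|^2\le(b_j+\delta_{ij})^2 .$$

Suppose next that $q=1$. If $r_i\le r_j$, then $2t_i\le b_j^2$ and (6) holds. Otherwise $D_i<D_j$, and (2) gives
$$\begin{aligned}(D_i+t_i)^2&\le(D_i+t_j)^2+(\delta_{ij}+\|h_j\|)^2+1-(D_j+t_j)^2-\|h_j\|^2\\&\le D_i^2+(1-D_j^2)+\delta_{ij}^2+2\delta_{ij}b_j .\end{aligned}$$
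This again implies (6).

Now set $\phi_i=\min_{j\in J}(b_j+\delta_{ij})$. This is feasible for (4), and $\phi_i\le b_i$ on $J$. Since $D_i\ge2/3$, Eq. 6 gives $t_i\le\frac32\cdot\phi_i^2/2$ on $J$. By (1), $\sum_{i\in J}P_i\,g(t_i)\le3W/2$. ∎

### A.4 Proof of Proposition 4

The function $\phi(w)$ is $1$-Lipschitz, and $\phi(w_i)=\phi_i$. All accepted points have nonnegative score, so no type contributes negatively.

Let $i$ be marginal with $\phi_i\le b_i$, and let $D_i=1-r_i$. The accepted point $(w_i,\lambda\phi_i^2/2)$ is at distance at most $D_i+\lambda r_i<1$ from $x_i$. So she moves to a nearest accepted point $(w,t)$. It satisfies $t=\lambda\phi(w)^2/2$ and $D_i+t<1$.

If $w\ne w_i$, move $w$ toward $w_i$ by a small length $\sigma$, and raise the score to $\lambda(\phi(w)+\sigma)^2/2$. The new point is accepted. Its squared distance from $x_i$ differs from the old one by
$$2\sigma\big((D_i+t)\lambda\phi(w)-\|w-w_i\|\big)+O(\sigma^2).$$
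This cannot be negative, so $\|w-w_i\|\le\phi(w)$. The same inequality is trivial if $w=w_i$.

Therefore $\phi_i\le2\phi(w)$, and $t\ge\frac\lambda4\cdot\phi_i^2/2$. Applying (1) and summing over $i$ proves the claim. ∎

### A.5 Proof of Proposition 6

**(i)** We use two standard facts. If $G\ge0$ has an $L$-Lipschitz gradient, then $\|\nabla G\|^2\le2LG$, so $\sqrt G$ is $\sqrt{L/2}$-Lipschitz. If $f$ is $1$-strongly convex with minimum $0$, then $\|\nabla f\|^2\ge2f$.

Affordable points lie within distance $\sqrt2$ of $x_i$, and $\sqrt2\le14/9=\Delta\rho$. This gives (R1).

Let $i$ be marginal and write $o_i=x_i(0)$. Then $f_i(o_i)\le1$ and $0\le s(o_i)\le\rho$, so $\|\nabla s(o_i)\|\ge1/\kappa$. A step of length $h\le\kappa^{-2}$ from $o_i$ in the direction of $\nabla s(o_i)$ reaches score at least
$$h/\kappa-\kappa h^2/2\ \ge\ h/(2\kappa).\tag{7}$$
If $f_i(o_i)<1/2$, the step with $h=1/(4\kappa^2)$ keeps $\sqrt{f_i}$ below $1$ and reaches score $1/(8\kappa^3)>\rho$. This is impossible for a marginal type. So $f_i(o_i)\ge1/2$, and $1\le\|\nabla f_i(o_i)\|\le\sqrt{2\kappa}$.

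The constraint defining $o_i$ is therefore active. That is, $s(o_i)=0$ and $\nabla f_i(o_i)=\lambda_i\nabla s(o_i)$, with $1\le\lambda_i\le\sqrt2\kappa^{3/2}$. Write
$$E_i=G_i+\lambda_is.$$
The function $G_i$ is $1$-strongly convex, its gradient is $3\kappa^{5/2}$-Lipschitz, and it attains its minimum $0$ at $o_i$.

For (R2), this decomposition gives $M_i(t)\ge t$. Taking $h=2\kappa t$ in (7) gives
$$M_i(t)\le\sqrt{2\kappa}\,h+\kappa h^2/2\le4\kappa^{3/2}t.$$
Moreover $f_i(x_i(r_i))=1$, since otherwise a short step along the nonzero gradient of $s$ would exceed the reach.

For (R3), let $s(x),s(x')\ge0$. The first standard fact and the strong convexity of $G_j$ give
$$G_i(x')\le2G_i(x)+3\kappa^{5/2}\|x-x'\|^2\le2G_i(x)+12\kappa^{5/2}\big(G_j(x)+G_j(x')\big).$$
On points of nonnegative score, $G_i\le E_i$ and $G_j\le E_j$. Also $\lambda_is(x')\le(\lambda_i/\lambda_j)E_j(x')$. Adding these bounds gives (R3), because $12\kappa^{5/2}+\sqrt2\kappa^{3/2}\le14\kappa^3$.

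**(ii)** Take $f_i=\|x-x_i\|_p^p$, so that $q_i\ge1/p$. Scale $s$ so that its gradient has dual norm $1$. Let $e$ be the $\ell_p$-unit vector along which $s$ grows at rate $1$. Then $r_i=s(x_i)+1$.

For marginal $i$, put $D_i=1-r_i\in[1/2,1)$. We have $x_i(t)=x_i+(D_i+t)e$ and $M_i(t)=(D_i+t)^p-D_i^p$. This gives (R1) and (R2).

Again $E_i=G_i+\lambda_is$, now with $\lambda_i=pD_i^{p-1}$ and
$$G_i(x)=\sum_{k=1}^dB\big(D_ie_k,(x-o_i)_k\big),\qquad B(a,h)=|a+h|^p-|a|^p-p\,\mathrm{sgn}(a)|a|^{p-1}h .$$

The ratio of $B(a,h)$ to $h^2(|a|+|h|)^{p-2}$ lies between two positive constants that depend only on $p$ (compare [1]). Indeed, it equals $1$ when $a=0$. Otherwise we may take $a=1$ by homogeneity. The ratio is then continuous and positive, with positive finite limits at $h=0$ and $h=\pm\infty$.

Hence there is $C=C(p)\ge2$ such that $B(a',\pm2h)\le C\,B(a,h)$ whenever $a'$ lies between $a/2$ and $2a$. Write $h+h'=(1-\frac2C)h+\frac1C(2h)+\frac1C(Ch')$. Convexity gives
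$$B(a,h+h')\le2B(a,h)+C'B(a,h')$$
for some $C'=C'(p)$. It also gives $B(a',h'-h)\le C\,\big(B(a,h')+B(a,h)\big)$.

Apply both inequalities in each coordinate, using $x'-x=(x'-o_j)-(x-o_j)$. We obtain
$$G_i(x')\le2G_i(x)+CC'\big(G_j(x)+G_j(x')\big).$$
Since $\lambda_i/\lambda_j\le2^{p-1}$, (R3) follows as in part (i). ∎

### A.6 Proof of Theorem 7

Let $V$ be the largest recorded value.

**Every recorded policy achieves its value.** For thresholds, this is (3). Consider an antichain policy. It accepts only points of positive score. Each type has at most one offer in the antichain, because $(i,t')\to(i,t)$ whenever $t'<t$.

Let $(i,t)$ belong to the antichain. By (R2) and convexity, $M_i$ is strictly increasing, so $c_i(x_i(t))<1$. Type $i$ therefore moves to an accepted point $x_j(t')$ that costs her no more than $x_i(t)$. There is no arc $(j,t')\to(i,t)$, so $t'\ge t$. She contributes at least $P_i\,g(t)$.

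We now fix an arbitrary policy, with best responses $z_i$, and bound its utility in terms of $V$.

**Types with $r_i>\rho$.** Let $K=\lceil\log_2\Delta\rceil$. If $2^k\rho<r_i\le2^{k+1}\rho$ with $k<K$, then the threshold $2^k\rho$ is at least $r_i/2$. If $r_i>2^K\rho$, then (R1) gives $\max\{2^K\rho,s(x_i)\}\ge r_i/2$. By (1) and (3), these types contribute at most $2(K+1)V$.

**Marginal types.** Let $J$ be the set of marginal types with $s(z_i)>0$. For $l\in J$, (R2) gives
$$c_l(z_l)\ge f_l(z_l)\ge f_l(x_l(0))=1-M_l(r_l)\ge1-\Delta r_l .$$
The map $c\mapsto c^{1/q_i}$ is increasing, and it is $\Delta$-Lipschitz on $[0,1]$. So (2) implies, for all $i,l\in J$,
$$M_i(s(z_i))\le E_i(z_i)\le E_i(z_l)+\Delta^2r_l .$$

For $i\in J$, let $\tau_i$ be the largest number in $[0,r_i]$ such that
$$M_i(\tau_i)\le\min_{l\in J}\big(E_i(z_l)+\Delta^2r_l\big).\tag{8}$$
Then $\tau_i\ge s(z_i)$. Also $\tau_i\ge r_{\min}$, since $M_i(r_{\min})\le\Delta r_{\min}$. Let $t_i$ be the power of two with $4t_i\le\tau_i<8t_i$. Then $(i,t_i)$ is an offer.

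We claim that, within each class, these offers form an antichain.

First we show that cheapness propagates along paths. Say that a point $x$ with $s(x)\ge0$ is *close* to an offer $(j,t')$ if $E_j(x)\le8\Delta t'$. Suppose that $x$ is close to $(j,t')$, and that $(j,t')\to(i,t)$ is an arc within a class. Then $t'\le t/(9\Delta^3)$. Apply (R3) to the points $x_j(t')$ and $x$, and use (5) and (R2):
$$E_i(x)\le2M_i(t)+\Delta(\Delta t'+8\Delta t')\le2M_i(t)+t/\Delta\le3M_i(t).\tag{9}$$
Since $3M_i(t)\le8\Delta t$, the point $x$ is close to $(i,t)$ as well. By induction, $E_i(x)\le3M_i(t)$ holds for every later offer $(i,t)$ on a path that starts at $(j,t')$.

Now suppose that a path within a class leads from $(j,t_j)$ to $(i,t_i)$, where $i,j\in J$. There is $l\in J$ such that $z_l$ is close to $(j,t_j)$ and $r_l\le8t_j$:

- If $\tau_j=r_j$, take $l=j$. Then $r_j<8t_j$ and $E_j(z_j)\le M_j(r_j)\le8\Delta t_j$.
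- Otherwise (8) is tight for $j$. Some $l$ then satisfies $E_j(z_l)+\Delta^2r_l=M_j(\tau_j)\le8\Delta t_j$.

Using (9), the bound $t_j\le t_i/(9\Delta^3)$, (R2), and the convexity of $M_i$, we get
$$E_i(z_l)+\Delta^2r_l\le3M_i(t_i)+8\Delta^2t_j<4M_i(t_i)\le M_i(4t_i)\le M_i(\tau_i).$$
This contradicts (8) and proves the claim.

There are $L$ classes, so by (1) the marginal types contribute at most
$$\sum_{i\in J}P_i\,g(\tau_i)\le8\sum_{i\in J}P_i\,g(t_i)\le8LV .$$

Types with $r_i\le0$ contribute at most zero. Altogether,
$$\mathrm{OPT}\le(8L+2K+2)V\le(26\log_2\Delta+38)V.$$
The number of offers is $O(n\log(2+\rho/r_{\min}))$, which gives the running time. ∎

### A.7 Proof of Proposition 8

Let $a_i=\pi(z_i)$ and $U_i=a_i-c_i(z_i)\ge0$. Note that $\|z_i-x_i\|\le1$. Assign each type with $a_iv(z_i)\ge\varepsilon$ to the class $k=\lfloor a_iv(z_i)/\varepsilon\rfloor\in\{1,\dots,K\}$. Create for her the option with
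$$\text{location }\ z_i+\theta_k(x_i-z_i)\qquad\text{and probability }\ a_i+\theta_k(1-a_i).$$
Round both to the grid, with error at most $\theta_0$ each. The new policy assigns to each point the largest probability of an option located there, and zero if there is none.

An option of class $k$ differs from $(z_i,a_i)$ by at most $2\theta_k\le2\beta$, both in location and in probability. So $v$ is positive at its location, and its payoff is at least $k\varepsilon-4\kappa\beta\ge k\varepsilon-\varepsilon$. In particular, every type yields a nonnegative payoff. This settles the types that have no class.

Let $i$ be in class $k$. By convexity of $f_i$ and $q_i\ge1/2$, the move toward $x_i$ lowers her cost by at least $\theta_kc_i(z_i)/2$. Her own option therefore gives her a net benefit of at least
$$U_i+\theta_k(1-U_i)/2-2\kappa\theta_0 .\tag{10}$$

Suppose first that $1-U_i\ge\beta$. Since $\theta_k\beta=13\kappa\theta_{k-1}$, the quantity (10) exceeds $U_i+4\kappa\theta_{k-1}$. For every $j$, we have $a_j-\min\{c_i(z_j),2\}\le U_i$. So an option of a lower class gives her at most $U_i+4\kappa\theta_{k-1}$. She chooses an option of class at least $k$, and the payoff drops by at most $2\varepsilon$.

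Suppose instead that $1-U_i<\beta$. Then (10) is at least $1-2\beta$. Her new choice is accepted with probability at least $1-2\beta$, and it costs her at most $2\beta$. Both this choice and $z_i$ lie within $\sqrt{2\beta}$ of $x_i$. The payoff drops by at most $2\kappa\sqrt{2\beta}+2\beta\le\varepsilon$. ∎

### A.8 Proof of Theorem 9

We use the shifting technique of Hochbaum and Maass [15]. Let $\ell=\lceil3d/\varepsilon\rceil$. For each $j\in\{0,\dots,\ell-1\}$, tile $\mathbb R^d$ with cubes of side $\ell$, shifted by $(j,\dots,j)$. Call a type *interior* if $x_i$ is at distance more than $1$ from the boundary of her cube.

For a given type, each coordinate rules out at most three shifts. So, for some shift, the types that are not interior have total mass at most $3d/\ell\le\varepsilon$.

An interior type can afford only points inside her cube. For each cube that contains an interior type, enumerate all grid policies supported in the open cube. Keep the one that yields the most from its interior types under the worst tie-breaking. Combine these policies over all cubes. The remaining types contribute nonnegatively, because $v\ge0$ on the support.

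By Proposition 8, the best shift achieves at least $\mathrm{OPT}-3\varepsilon$. Each cube contains $(d\kappa/\varepsilon)^{O(d/\varepsilon)}$ grid points, and each type is evaluated in one cube per shift. Sorting the types into cubes accounts for the logarithmic factor in the running time. ∎
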